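# String Extension Learning Without Characteristic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a four-sentence proof that every string extension class is identified in the limit from positive data by its string extension learner (Heinz, 2010). The proof works from the definitions alone and does not require the set of grammars to be finite. Canonical grammars and characteristic samples, on which the original proof depends, are recovered afterwards as consequences.

## 1 Introduction

One way to generalize from examples is to record the features of each observed word and accept any word whose features have all been recorded. Heinz (2010, Theorem 5) showed that this strategy succeeds in the sense of Gold (1967) whenever the target language is specified by a finite set of permitted features. The present paper gives a simpler proof of that theorem in its full generality.

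The original proof rests on four earlier results: every language has a canonical grammar (Remark 1 there), inclusion of languages matches inclusion of canonical grammars (Lemma 1), the features of a finite sample generate the least language of the class containing it (Theorem 3), and every language has a characteristic sample (Lemma 2). Kasprzik and Kötzing (2010) and Heinz et al. (2012) later extended the framework to lattices.[1]

The closest argument I know is that of Linard et al. (2018, Theorem 2), for the languages which are $k$-testable in the strict sense. They follow three ascending chains, of samples, grammars and languages, and obtain convergence because their set of grammars is finite. For correctness they use a Galois connection to show that each hypothesis generates the least language containing the sample.

The ascending chain of grammars is retained here. The idea that convergence comes from the finiteness of the target grammar is also borrowed, from Heinz's informal discussion before his Lemma 2. The simplification is to compare the learner's limit directly with an *arbitrary* grammar for the target. This one inclusion gives both convergence and correctness, so nothing has to be proved about samples, least languages, or the languages of the intermediate hypotheses. The gain is one of economy, and no new technique is claimed.

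§2 and §3 give the definitions. §4 proves the theorem and then the learner's other properties. §5 and §6 use examples to show what the proof does and does not need. §7 compares it with the earlier proofs.

[1] As I recall their convergence argument, which I have not rechecked against the text, it starts from the requirement that each grammar be the join of the images of finitely many words, and waits for those words to appear. String extension grammars need not meet this requirement (Example 1). That route therefore needs an additional step, showing that every language has a grammar which does meet it. This is the work of Heinz's Remark 1 and Lemma 2.

## 2 Preliminaries

The notation follows Heinz (2010). Let $\Sigma^*$ be the set of strings, or words, over a finite alphabet $\Sigma$, with empty string $\lambda$. Languages are subsets of $\Sigma^*$. Write $\mathcal{P}_{fin}(A)$ for the set of finite subsets of $A$.

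A *text* $t$ is an infinite sequence $t(0), t(1), \ldots$ of words and pauses $\#$. Its initial segment $t(0), \ldots, t(i)$ is written $t[i]$, and $t[-1]$ is empty. The *content* of a sequence is the set of words occurring in it. A text is *for* $L$ iff its content is $L$.

A *learner* $\phi$ assigns a grammar, its *hypothesis*, to each initial segment. It *identifies a class in the limit* iff, for each $L$ in the class and each text $t$ for $L$, the hypotheses $\phi(t[i])$ are eventually equal to a single grammar $H$ whose language $L(H)$ is $L$.

A learner is

- *incremental* iff $\phi(t[i])$ is determined by $\phi(t[i-1])$ and $t(i)$;
- *set-driven* iff $\phi(t[i])$ is determined by $content(t[i])$;
- *globally consistent* iff $content(t[i]) \subseteq L(\phi(t[i]))$ always holds;
- *locally conservative* iff it changes its hypothesis only on reading a word which that hypothesis does not generate.

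## 3 Grammars and Languages

Fix any set $A$ and any total function $f : \Sigma^* \to \mathcal{P}_{fin}(A)$, called a *string extension function*. The set $A$ may be infinite, and $f$ need not be computable.

**Definition 1** A *grammar* is any $G \in \mathcal{P}_{fin}(A)$. It generates
$$L(G) = \{w \in \Sigma^* : f(w) \subseteq G\}.$$
The class of all such languages is $\mathcal{L}_f$.

Heinz (2010, Definition 5) also allows tuples of functions and grammars, treated coordinatewise. These are a special case: replacing each tuple $(X_1, \ldots, X_n)$ with the set $\bigcup_j \{j\} \times X_j$ turns coordinatewise inclusion and union into ordinary inclusion and union.

## 4 String Extension Learning

The learner starts with nothing and adds $f(w)$ whenever it reads $w$.

**Definition 2** With the convention $f(\#) = \emptyset$, let
$$\phi_f(t[-1]) = \emptyset, \qquad \phi_f(t[i]) = \phi_f(t[i-1]) \cup f(t(i)).$$

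**Theorem 1** (Heinz, 2010) For every string extension function $f$, the class $\mathcal{L}_f$ is identified in the limit by $\phi_f$.

**Proof:** Let $G$ be any grammar and $t$ a text for $L(G)$. Each word $w$ of $t$ has $f(w) \subseteq G$, so the hypotheses grow inside the finite set $G$ and are eventually equal to some $H \subseteq G$. For every string $w$,
$$w \text{ occurs in } t \;\Longrightarrow\; f(w) \subseteq H \;\Longrightarrow\; f(w) \subseteq G \;\Longrightarrow\; w \text{ occurs in } t,$$
because, respectively, the learner keeps whatever it adds, $H \subseteq G$, and $t$ lists all of $L(G)$. These conditions are therefore equivalent, so $L(H) = L(G)$. □

This is the entire proof of the main theorem. For completeness, the rest of this section recovers the results which accompany it in Heinz (2010). For $X \subseteq \Sigma^*$, write $f(X) = \bigcup_{w \in X} f(w)$.

**Theorem 2** The learner $\phi_f$ is incremental, set-driven, globally consistent and locally conservative.

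**Proof:** Definition 2 is incremental in form. Unfolding it gives $\phi_f(t[i]) = f(content(t[i]))$. This set depends only on the content and includes $f(w)$ for every word $w$ read, so the learner is set-driven and globally consistent. If $t(i)$ is a pause or is generated by $\phi_f(t[i-1])$, then $f(t(i)) \subseteq \phi_f(t[i-1])$ and the hypothesis is unchanged. □

The objects constructed in advance by the original proof can now be read off any run of the learner.

**Corollary 1** On any text for $L \in \mathcal{L}_f$, the learner converges to the *canonical grammar* $f(L)$, after at most $|f(L)|$ changes. The set $S$ of words causing these changes is a *characteristic sample*: every language in $\mathcal{L}_f$ which contains $S$ contains $L$.

**Proof:** The limit $H$ consists of everything ever added, so $H = f(L) = f(S)$. Each change adds at least one new element of $H$. If $S \subseteq L(G')$, then $H = f(S) \subseteq G'$, and so $L = L(H) \subseteq L(G')$. □

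Counting changes in this way is familiar from the closure algorithm for intersection-closed classes (see Helmbold et al., 1990).

Heinz's efficiency corollary is also immediate, with elements of $A$ coded as strings and finite sets as lists. The learner performs one evaluation of $f$ and one union per word, and its output on the single word $w$ is $f(w)$. Thus $\phi_f$ is computable in polynomial time iff $f$ is.

## 5 A subregular example

For each fixed $k$, Heinz (2010, §5) supplies functions $f$ for the Strictly Local, Locally Testable, Strictly Piecewise and Piecewise Testable languages. The Strictly Piecewise case shows why the proof distinguishes $H$ from $G$.

**Example 1** Let $\Sigma = \{a, b\}$, and let $f(w)$ be the set of subsequences of $w$, contiguous or not, of length at most 2. Take $G = \{\lambda, a, aa, ab\}$. Since $b \notin G$, its language is $a^*$. Table 1 shows a run of the learner.

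| $i$ | $t(i)$ | $f(t(i))$ | Hypothesis | Its language |
|---|---|---|---|---|
| $-1$ | | | $\emptyset$ | $\emptyset$ |
| 0 | $a$ | $\{\lambda, a\}$ | $\{\lambda, a\}$ | $\{\lambda, a\}$ |
| 1 | $\#$ | $\emptyset$ | $\{\lambda, a\}$ | $\{\lambda, a\}$ |
| 2 | $aaa$ | $\{\lambda, a, aa\}$ | $\{\lambda, a, aa\}$ | $a^*$ |

Table 1: A run on a text for $a^*$. No later word changes the hypothesis.

The learner never reaches $G$. Indeed $G$ is not a union of values of $f$, because any value containing $ab$ also contains $b$. The original proof removes such useless elements beforehand. In the proof of Theorem 1 they do no harm, since $G$ only has to bound the hypotheses.

## 6 Other examples

The next example shows that the bound must depend on the target, and that each assumption used in the proof is needed.

**Example 2** Let $\Sigma = \{a,b\}$ and $f(w) = \{w\}$, so that $\mathcal{L}_f$ is the class of finite languages. The set of grammars has infinite ascending chains, but none lies inside a single grammar.

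If the infinite grammar $\Sigma^*$ were admitted, the learner would not converge on any text for its language. If texts could include words outside the target, it would fail for $\{a\}$ on $a, b, b, \ldots$. If texts could omit words, it would fail for $\{a, b\}$ on $a, a, \ldots$.

The last example confirms that the least-language property is not being used tacitly: the argument also works for a learner which lacks it.

**Example 3** Let a learner append the elements of $f(t(i))$ to a queue at step $i$, and then move only the front element, if there is one, into its hypothesis. On a text for $L(G)$ its hypotheses grow inside $G$. Each queued element has finitely many ahead of it, so it is eventually added and kept. The proof of Theorem 1 therefore applies.

Yet with the function of Example 1, this learner's hypothesis after reading $a$ has only one element and does not generate $a$. In particular, it does not generate the least language containing the data.

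## 7 Conclusion

String extension learning succeeds because the hypotheses grow inside a finite grammar for the target and eventually cover each of its words. Table 2 lists what the earlier proofs establish before reaching this conclusion.

| Proof | Scope | Auxiliary results used |
|---|---|---|
| Heinz (2010) | Every $f$ | Canonical grammars, the inclusion lemma, least languages, characteristic samples |
| Linard et al. (2018) | $k$-testable in the strict sense | Two monotonicity propositions, two corollaries of a Galois connection, finiteness of the set of grammars |
| Theorem 1 | Every $f$ | None |

Table 2: Prerequisites of three proofs of identification in the limit.

Those auxiliary results remain informative about the structure of the language classes, and Linard et al. also use their Galois connection to learn unions of languages. The learning theorem itself needs none of them.
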